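# A Direct Proof of Lossless Convexification for Linear Systems with Inactive State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the lossless convexification theorem of Açıkmeşe and Blackmore. The theorem concerns piecewise analytic linear systems, controllable on every interval, whose controls must avoid an open convex set. It states that an optimal solution of a convex relaxation avoids this set if its state stays interior to the state constraints and a non-orthogonality condition holds at the end points. When there is an integral cost, the relaxation must also admit the excluded set, as it does for the usual bounds on thrust magnitude. The proof uses no maximum principle and no multipliers: from a solution that enters the excluded set, we construct a cheaper one. We also correct a sign in the end point condition, and show by examples that this correction and the other qualifications are needed.

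## 1 Introduction

This paper concerns finite horizon optimal control of linear systems in which an open convex set of controls is forbidden. The standard example is planetary soft landing, where an engine cannot be throttled below a positive level [2]. Açıkmeşe and Blackmore [1] relax such constraints with a slack variable. Their main result, Theorem 2 of [1], gives conditions under which an optimal solution of the relaxed problem still satisfies the original constraints.

Their proof applies the maximum principle for free end times. It then combines transversality with observability of the co-state to show that the switching function vanishes only on a null set. Later work treats active linear state constraints [4], fixed final times [6], semi-continuous inputs [8] and convex hull relaxations [12]; see [9] for a survey. The continuous time proofs known to us all rest on the maximum principle. Luo, Echigo and Açıkmeşe [7] use Lagrange duality instead, but for discrete time problems, where the constraints can fail at some grid points.

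Our proof compares the optimal solution with one explicit competitor. The relaxed cost has an obvious lower bound, obtained by ignoring the dynamics. If the optimal cost exceeds this bound, we move the end points and the slack a little toward values that do better. This lowers the cost but causes a small error in the final state. If the control has room to move on a set of positive measure, the error can be removed there at no cost, contradicting optimality. The end point condition of [1] serves only to show that the lower bound is not attained.

Correcting the final state on a set where the control is unsaturated is a classical way to prove bang-bang theorems. It goes back to Fattorini [3] and to Mizel and Seidman [10]; see [11] for its use in minimum time and minimum norm problems. The correction itself is the Gramian formula of [5]. The case in which the lower bound is attained is the continuous time analogue of the "long-horizon case" of [7]. Our contribution is to combine the correction with a convex combination, so that one inequality handles free end times, free end states and the integral cost. The statement in [1] needs a sign correction and some qualifications, which are listed in Remark 1.

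Our notation is as follows: $\|\cdot\|$ is the Euclidean norm; $\operatorname{int}\mathcal S$ and $\partial\mathcal S$ are the interior and boundary of a set $\mathcal S$; $\mathbf 1_{\mathcal S}$ is its indicator function; $\mathbb R_+=[0,\infty)$; and a.e. refers to Lebesgue measure. A vector is orthogonal to an affine subspace if it is orthogonal to all differences of points of that subspace.

## 2 Problem Formulation

The problem is that of [1]. We write $z=(t_0,t_f,x(t_0),x(t_f))$ for the end points of a trajectory.

**Original Optimal Control Problem (OCP)**

$$
\begin{aligned}
\min\ \ & h_0(z)+k\int_{t_0}^{t_f}g_0(u(t))\,dt\quad\text{s.t.}\\
&\dot x(t)=A(t)x(t)+B(t)u(t)+E(t)w(t),\\
&x(t)\in\mathcal X,\quad u(t)\in\mathcal U\quad\text{a.e. }[t_0,t_f],\qquad z\in\mathcal E_+ .
\end{aligned}\tag{1}
$$

The state $x(t)\in\mathbb R^n$ is absolutely continuous and the control $u(t)\in\mathbb R^m$ is measurable. The matrices $A$ and $B$ are piecewise analytic on $\mathbb R_+$: they are locally bounded, and real analytic outside a locally finite set. The known input $Ew$ is locally integrable. The functions $h_0,g_0,\dots,g_q$ are real valued and convex, $k\ge0$, and $\mathcal X$ is convex.

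The boundary conditions are given by an affine subspace $\mathcal E\subset\mathbb R^{2n+2}$, and $\mathcal E_+$ is the convex subset of $\mathcal E$ on which $0\le t_0<t_f$. The control set is

$$
\mathcal U=\mathcal U_1\setminus\mathcal U_2,\qquad \mathcal U_2=\{v:\ g_i(v)<1,\ i=1,\dots,q\}\subset\mathcal U_1,
$$

where $\mathcal U_1$ is compact and convex. The set $\mathcal U_2$ is open.

## 3 Main Technical Result

This section proves the theorem of [1], which appears below as Theorem 2. Let $i_o=0$ if $k>0$ and $i_o=1$ if $k=0$, and define

$$
\mathcal Z(s)=\{v\in\mathcal U_1:\ g_i(v)\le s,\ i=i_o,\dots,q\},\qquad
\mathcal V=\{(v,s):\ s\ge1,\ v\in\mathcal Z(s)\}.
$$

The set $\mathcal V$ is closed and convex.

**Relaxed Optimal Control Problem (RCP)**

$$
\begin{aligned}
\min\ \ & h_0(z)+k\int_{t_0}^{t_f}\sigma(t)\,dt\quad\text{s.t.}\\
&\dot x(t)=A(t)x(t)+B(t)u(t)+E(t)w(t),\\
&x(t)\in\mathcal X,\quad (u(t),\sigma(t))\in\mathcal V\quad\text{a.e. }[t_0,t_f],\qquad z\in\mathcal E_+ .
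\end{aligned}\tag{2}
$$

The slack $\sigma$ is integrable. In [1] its integral is carried as an additional state, which we do not need.

**Definition 1** *The feasible sets of the OCP and RCP are $\mathcal F_O$ and $\mathcal F_R$. Their sets of optimal solutions are $\mathcal F_O^*$ and $\mathcal F_R^*$, and the optimal cost of the RCP is $\mathbf J_R^*$.*

Since $\mathcal U_1$ is compact, $\mathcal V$ contains a point $(\bar u,\bar\sigma)$ whose last coordinate is smallest. Put

$$
F(z)=h_0(z)+k\bar\sigma\,(t_f-t_0),\qquad F^*=\inf_{\mathcal E_+}F\ \ge-\infty .
$$

The function $F$ is convex, and the cost of any element of $\mathcal F_R$ is

$$
F(z)+k\int_{t_0}^{t_f}(\sigma(t)-\bar\sigma)\,dt\ \ge\ F(z)\ \ge\ F^*. \tag{3}
$$

Thus $F^*$ is the lower bound mentioned in the introduction.

**Condition 1** *The pair $\{A(\cdot),B(\cdot)\}$ is controllable on every interval $[a,b]\subset\mathbb R_+$ with $a<b$.*

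**Condition 2** *The function $h_0$ is differentiable at the end points $z$ of the given solution, and the vector*

$$
\left(\frac{\partial h_0}{\partial t_0}-k\sigma(t_0),\ \ \frac{\partial h_0}{\partial t_f}+k\sigma(t_f),\ \ \frac{\partial h_0}{\partial x(t_0)},\ \ \frac{\partial h_0}{\partial x(t_f)}\right) \tag{4}
$$

*is not orthogonal to $\mathcal E$. Here $\sigma(t_0)$ and $\sigma(t_f)$ are taken in the essential range of $\sigma$ (one-sided limits qualify), and $t_0>0$ unless $\mathcal E$ fixes $t_0$.*

**Remark 1** *Comparison with the statement in [1].*

(a) The word "controllable" in [1] must be read as in Condition 1. Lemma 1 of [1] uses it in this sense, and [9] makes this explicit. For constant matrices it is ordinary controllability.

(b) In the text of [1] available to us, the two time derivatives of $h_0$ in (4) carry minus signs. The two versions are equivalent if $k=0$, if the times are fixed, or if $h_0$ does not depend on them. In general the theorem is false with the minus signs. Our sign agrees with [8,9].

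(c) The last sentence of Condition 2 records two conventions implicit in the transversality condition of [1]. The end values of $\sigma$ are not arbitrary, and a free initial time can move in both directions.

(d) The proof in [1] asserts, after its equation (20), that $\mathcal U_2\subset\mathcal Z(\sigma(t))$. This can fail for $k>0$ and a general $g_0$. We therefore state it as a hypothesis in the one place where it is used.

(e) The assumption $\mathcal U_2^\dagger=\{\mathbf 0\}$ of [1] is not needed.

Section 5 shows that the theorem fails without (a), (b), (d), or the convention on $\sigma$ in (c).

Let $\dot\Phi=A\Phi$ with $\Phi(0)=I$, and put $G=\Phi^{-1}B$. For $\zeta=(\tau_0,\tau_f,y_0,y_f)$ and a bounded control $v$, define

$$
R(\zeta,v)=\Phi(\tau_f)^{-1}y_f-\Phi(\tau_0)^{-1}y_0-\int_{\tau_0}^{\tau_f}\big(Gv+\Phi^{-1}Ew\big)\,dt .
$$

By variation of constants, $v$ steers $y_0$ at time $\tau_0$ to $y_f$ at time $\tau_f$ exactly when $R(\zeta,v)=0$.

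**Lemma 1** *Under Condition 1, the matrix $W=\int_{\mathcal S}GG^T\,dt$ is invertible for every bounded set $\mathcal S\subset\mathbb R_+$ of positive measure.*

**Proof:** If $Wc=0$, then $\int_{\mathcal S}\|G^Tc\|^2dt=0$, so $c^TG=0$ a.e. on $\mathcal S$. Some bounded interval $(a,b)$ on which $A$ and $B$ are analytic meets $\mathcal S$ in positive measure. Solutions of linear differential equations with analytic coefficients are analytic, so $c^TG$ is analytic on $(a,b)$. It has uncountably many zeros there, and hence vanishes on $(a,b)$. Controllability on $[a,b]$ gives a control $v$ with $c=\int_a^bGv\,dt$. Therefore $\|c\|^2=\int_a^bc^TGv\,dt=0$. ∎

The next theorem contains the construction of the competitor.

**Theorem 1** *Suppose that Condition 1 holds and that $(t_0,t_f,x,u,\sigma)\in\mathcal F_R^*$ satisfies*

$$
x(t)\in\operatorname{int}\mathcal X\qquad\forall\,t\in[t_0,t_f]. \tag{5}
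$$

*If $\mathbf J_R^*>F^*$, then $u(t)\in\partial\mathcal Z(\sigma(t))$ a.e. $[t_0,t_f]$.*

**Proof:** Suppose instead that $u(t)\in\operatorname{int}\mathcal Z(\sigma(t))$ on a set of positive measure. Then for some $\delta>0$ the set

$$
\mathcal S=\{t\in[t_0+\delta,\,t_f-\delta]:\ (u(t)+v,\sigma(t))\in\mathcal V\ \text{ whenever }\|v\|\le\delta\}
$$

has positive measure. (It is measurable because $\mathcal V$ is closed.) Let $W$ be the matrix of Lemma 1. Extend $(u,\sigma)$ to $\mathbb R_+$ by the value $(\bar u,\bar\sigma)$, and extend $x$ by the dynamics.

Choose $z'\in\mathcal E_+$ with $F(z')<\mathbf J_R^*$. For $0<\varepsilon<1$ define

$$
\begin{aligned}
z_\varepsilon&=(1-\varepsilon)z+\varepsilon z'\in\mathcal E_+, & r_\varepsilon&=R\big(z_\varepsilon,\,(1-\varepsilon)u+\varepsilon\bar u\big),\\
v_\varepsilon&=(1-\varepsilon)^{-1}\,\mathbf 1_{\mathcal S}\,G^TW^{-1}r_\varepsilon, & (u_\varepsilon,\sigma_\varepsilon)&=(1-\varepsilon)(u+v_\varepsilon,\sigma)+\varepsilon(\bar u,\bar\sigma).
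\end{aligned}
$$

Let $I_\varepsilon$ be the time interval of $z_\varepsilon$. Let $x_\varepsilon$ be the trajectory of $u_\varepsilon$ with the initial time and state of $z_\varepsilon$. As $\varepsilon\to0$ we have $r_\varepsilon\to R(z,u)=0$, so $v_\varepsilon\to0$ and $u_\varepsilon\to u$ in $L^\infty$. For small $\varepsilon$ the constraints of the RCP hold:

[i] *End points.* We have $\mathcal S\subset I_\varepsilon$, so $R(z_\varepsilon,u_\varepsilon)=r_\varepsilon-WW^{-1}r_\varepsilon=0$. Thus $x_\varepsilon$ has end points $z_\varepsilon$.

[ii] *Controls.* We have $\|v_\varepsilon\|\le\delta$ on $\mathcal S$ and $v_\varepsilon=0$ elsewhere, so $(u+v_\varepsilon,\sigma)\in\mathcal V$ a.e. By convexity, $(u_\varepsilon,\sigma_\varepsilon)\in\mathcal V$ a.e.

[iii] *States.* By (5), $x$ maps a compact neighborhood of $[t_0,t_f]$ in $\mathbb R_+$ into a compact subset of $\operatorname{int}\mathcal X$. This neighborhood contains $I_\varepsilon$, and $x_\varepsilon\to x$ uniformly on it by variation of constants. Hence $x_\varepsilon(t)\in\mathcal X$ on $I_\varepsilon$.

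Finally, $\sigma_\varepsilon-\bar\sigma=(1-\varepsilon)(\sigma-\bar\sigma)$ is nonnegative a.e. and vanishes outside $[t_0,t_f]$. By (3) and the convexity of $F$, the cost of this feasible solution is at most

$$
(1-\varepsilon)F(z)+\varepsilon F(z')+(1-\varepsilon)k\int_{t_0}^{t_f}(\sigma-\bar\sigma)\,dt
=(1-\varepsilon)\mathbf J_R^*+\varepsilon F(z')<\mathbf J_R^*.
$$

This contradicts optimality. ∎

**Theorem 2** *Suppose that Condition 1 holds and that $(t_0,t_f,x,u,\sigma)\in\mathcal F_R^*$ satisfies Condition 2 and (5). Then $u(t)\in\partial\mathcal Z(\sigma(t))$ a.e. $[t_0,t_f]$. Consequently*

$$(t_0,t_f,x,u)\in\mathcal F_O$$

*provided that $\mathcal U_2\subset\mathcal Z(\sigma(t))$ a.e. This inclusion is automatic if $k=0$, or if $g_0\le1$ on $\mathcal U_2$, as when $g_0=g_1$.*

**Proof:** Suppose that $\mathbf J_R^*=F^*$. Then equality holds throughout (3), so $k\sigma=k\bar\sigma$ a.e. and $z$ minimizes $F$ on $\mathcal E_+$. The first fact gives $k\sigma(t_0)=k\sigma(t_f)=k\bar\sigma$, so the vector (4) is $\nabla F(z)$. Since $\mathcal E_+$ contains a neighborhood of $z$ in $\mathcal E$, the second fact makes $\nabla F(z)$ orthogonal to $\mathcal E$. This contradicts Condition 2. Hence $\mathbf J_R^*>F^*$, and Theorem 1 gives the first claim.

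If the open set $\mathcal U_2$ lies in $\mathcal Z(\sigma(t))$, it contains no boundary point of $\mathcal Z(\sigma(t))$. Thus $u(t)\in\mathcal U_1\setminus\mathcal U_2$ a.e., and the other constraints of the two problems coincide. The last sentence of the theorem follows from $\sigma\ge1$ and the definition of $\mathcal Z$. ∎

Analyticity enters only through Lemma 1. Both theorems therefore hold for any locally bounded measurable $A$ and $B$ whose Gramian is invertible on every bounded set of positive measure.

## 4 Convexification of the OCP

This section passes from feasibility to optimality, by the same comparison of costs as in [1]. The result covers Corollaries 1 and 2 of [1], read as in Remark 1. It also allows Condition 2 to be replaced by the inequality $\mathbf J_R^*>F^*$, which involves no derivatives and no end values of $\sigma$.

**Corollary 1** *Suppose that Condition 1 holds, and that either $k=0$, or $q=1$ and $g_0=g_1$. Let $(t_0,t_f,x,u,\sigma)\in\mathcal F_R^*$ satisfy (5). If Condition 2 holds, or more generally if $\mathbf J_R^*>F^*$, then $(t_0,t_f,x,u)\in\mathcal F_O^*$.*

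**Proof:** Theorem 1 and the proof of Theorem 2 give $(t_0,t_f,x,u)\in\mathcal F_O$. Its cost in the OCP is at most $\mathbf J_R^*$, because $kg_0(u)\le k\sigma$ a.e.

Conversely, take any element of $\mathcal F_O$, with control $u'$, and set $\sigma'=\max_{1\le i\le q}g_i(u')$. Then $\sigma'\ge1$ a.e., and we obtain an element of $\mathcal F_R$ with the same cost. That cost is therefore at least $\mathbf J_R^*$. ∎

## 5 Examples

All the examples have $n=m=q=1$, $\dot x=b(t)u$, $t_0=0$, $x(0)=0$ and $\mathcal X=\mathbb R$. We take $\mathcal U_1=[-2,2]$ and $g_1(u)=|u|$, so that $\mathcal U_2=(-1,1)$. The first three examples justify Remark 1.

The first example concerns controllability. Let $k=0$, $t_f=2$ and $h_0=-x(t_f)$, with $x(t_f)$ free. Let $b=1$ on $[0,1]$ and $b=0$ afterwards. The system is controllable on $[0,2]$, though not on every subinterval. The solution $u=2\cdot\mathbf 1_{[0,1]}$, $\sigma=2$ is optimal for the RCP and satisfies Condition 2. However, $u\in\mathcal U_2$ on $(1,2]$.

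The second example concerns the sign in (4). Let $b=1$, $k=1$, $g_0=g_1$, $x(t_f)=0$ and $h_0=(t_f-2)^2/2$, with $t_f$ free. Every relaxed cost is at least $(t_f-2)^2/2+t_f\ge3/2$. So $t_f=1$, $u=0$, $\sigma=1$ is optimal for the RCP, and it is infeasible for the OCP. Here

$$
k\sigma(t_f)-\frac{\partial h_0}{\partial t_f}=2,\qquad k\sigma(t_f)+\frac{\partial h_0}{\partial t_f}=0 .
$$

The condition with the minus sign holds, while Condition 2 correctly fails. Changing $\sigma$ to $2$ at the single time $t_f$ would make the second expression nonzero, so a convention on end values is also needed.

The third example concerns the integral cost. Let $b=1$, $k=1$, $g_0(u)=1+u^2$, $t_f=1$ and $h_0=-x(t_f)$, with $x(t_f)$ free. The relaxed cost is $\int_0^1(\sigma-u)\,dt\ge\int_0^1(1+u^2-u)\,dt$, and it is minimized by $u=1/2$, $\sigma=5/4$. Conditions 1 and 2 hold. As Theorem 2 predicts, $u$ lies on the boundary of $\mathcal Z(5/4)=[-1/2,1/2]$. This set does not contain $\mathcal U_2$, and $u\notin\mathcal U$.

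The last example shows that Theorem 1 applies beyond Condition 2. Let $b=1$, $k=1$, $g_0=g_1$, $h_0=0$, $t_f=1$ and $x(t_f)=3/2$. Then $\mathcal E$ is a single point, so Condition 2 fails. Since $\mathbf J_R^*=3/2>1=F^*$, Corollary 1 still shows that every optimal solution of the RCP is optimal for the OCP.

## 6 Conclusions

The theorem of Açıkmeşe and Blackmore, with the corrections in Remark 1, follows from one convex combination and one Gramian correction. Under Condition 1, an optimal relaxed control with an interior state trajectory lies on the boundary of its admissible set whenever the optimal cost exceeds the bound obtained by ignoring the dynamics. The end point condition is one way to verify this inequality. We have not treated the extensions in [1] to trajectories that meet the boundary of the state constraints.
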